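# When Do Randomly Placed Redundant Requests Reduce Latency?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large storage or computing system, a request can usually be served by only some of the servers. We study redundant requests under this constraint. There are $n$ first-come-first-served servers with i.i.d. service times of finite mean. Each request needs any $k$ out of $m$ uniformly random eligible servers, and surplus copies are removed at no cost.

When the copies are placed uniformly at random, we characterize the distributions for which redundancy is always safe. No choice of request degrees increases mean latency, for any $n,m,k$ and any arrival sequence, *if and only if* the service time is new worse than used in expectation. For memoryless service we prove more: the average latency is strictly decreasing in a common request degree, for every $n,m,k$ and every finite arrival sequence. With a centralized buffer this monotonicity is false. For large $k$ and suitable bursty arrivals, a higher degree can multiply the average latency by nearly $3/2$, even with memoryless service.

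## I. Introduction

A file stored with an $(m,k)$ Reed–Solomon code occupies $m$ of the $n$ servers of a cluster, and any $k$ of those $m$ suffice to read it. A reader may contact $r>k$ of them and keep the first $k$ replies. This protects the reader from slow servers, but the surplus copies take service time away from other readers.

Shah, Lee and Ramchandran [1] asked when this trade is worthwhile. For $m=n$ they showed that sending to all servers is optimal under memoryless service. They reached the same conclusion for "heavy-everywhere" service when $k=1$ and the servers are fully utilized. Their last open problem asks what remains true when $m<n$. It comes with a simulation, for $(n,m,k)=(20,10,5)$, in which latency falls with the amount of redundancy.

The obstacle is that sending to all $n$ servers is a very special policy, under which every server sees the same sequence of requests. When $m<n$ that policy is unavailable. One must compare two systems whose queues overlap in different ways and whose copies start at different times.

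We make this comparison for every $k$ and every finite $n$, with no assumption on the load. Table I lists the results.

| Buffers | Service | $k$ | Conclusion | Theorem |
|---|---|---|---|---|
| distributed | heavy-on-average | any | every policy is at least as good as the baseline, for each request | 1(a) |
| distributed | any other | some | some policy is worse than the baseline | 1(b) |
| distributed | memoryless | any | average latency strictly decreases in a constant degree | 2 |
| either | memoryless | 1 | sending to all $m$ eligible servers is optimal | 3 |
| centralized | heavy-on-average | any | every policy is at least as good as the baseline, for each request | 4(a) |
| centralized | any other | some | some constant degree is worse than no redundancy | 4(b) |
| centralized | memoryless | large | a higher constant degree can be worse | 5 |

*Table I. The baseline sends each request to $k$ random servers. Heavy-on-average means new worse than used in expectation (Section IV). Removal is free throughout. The positive results hold for all $n$, $m$ and arrival sequences. The negative ones hold for suitably chosen systems and finite arrival sequences.*

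Section II reviews earlier work. Sections III and IV give the model and results for distributed buffers, and Sections V and VI do so for a centralized buffer. Section VII lists open problems. Appendix A collects facts about heavy-on-average distributions, and Appendix B proves the theorems.

## II. Related Literature

When every server is eligible, Koole and Righter [2] proved that full replication is optimal for $k=1$ and new-worse-than-used service. This is the class called heavy-everywhere in [1]. Sun, Koksal and Shroff [3] obtained optimal and near-optimal schedules for jobs made of several replicable tasks, also allowing each task to be confined to one group of servers. Anton, Righter and Verloop [4] compared scheduling disciplines for $k=1$, mainly with nested eligible sets.

For $k=1$, our distributed model is the redundancy-$d$ system. Gardner et al. [5] found its mean latency for Poisson arrivals and exponential service, and used the formula to study the gain from a larger degree. Joshi, Soljanin and Wornell [6] formulated the $(n,r,k)$ partial fork-join system. For $k=1$ they bounded the server time spent per request under log-convex and log-concave tails, and computed the latency when the servers form fixed groups. Raaijmakers and Borst [7] compared stability regions under aging assumptions; see also the survey [8]. Raaijmakers [9] observed that very little is known about mean latency under general service, except at the two extreme degrees.

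For $k>1$, Shneer and Stolyar [10] and Stolyar [11] studied stability and the limit $n\to\infty$. Ghosh and Ramchandran [12] showed that redundancy helps in light traffic. Zubeldia [13] found asymptotically optimal policies in a model with random slowdowns. Gao, Iravani and Perry [14] studied the stability of full redundancy with heterogeneous servers.

We know of no earlier necessary and sufficient condition like Theorem 1. Nor do we know of a proof that latency under random placement is monotone in the degree, either for $k>1$ or for arbitrary arrivals.

Several of our tools are borrowed. The aging classes come from reliability theory [15], and Proposition 8 is a form of their characterization by total time on test [16]. Step 1 of Lemma 9 is a case of the link between association and the supermodular order [17]. Viewing exponential servers as streams of service opportunities matched to requests is familiar for $k=1$ [18].

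## III. System Model: Distributed Buffers

Fix $1\le k\le m\le n$. Following [1], we call a request a *batch* and its copies *jobs*. Batches $1,\dots,J$ arrive at an empty system at times $0\le a_1\le\dots\le a_J$. These times are arbitrary. Random arrivals that are independent of the system are handled by conditioning.

Batch $t$ has an eligible set $M_t$, a uniformly random set of $m$ servers. Its job at server $l$ needs service time $X_{t,l}$, distributed as a variable $X\ge0$ with mean $\mu\in(0,\infty)$. All these sets and times are independent.

A *policy* chooses a request degree $r_t\in\{k,\dots,m\}$ for each batch. The choice may be randomized. It may depend on the arrival times and on everything that happens to batches $1,\dots,t-1$, but not on $M_t$. The batch is then sent to a uniformly random subset $S_t\subseteq M_t$ of size $r_t$.

Each server works through its own buffer in order of arrival. When $k$ jobs of a batch are complete, the batch departs and its other jobs are removed instantly.

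Later batches never affect earlier ones, so the system has the following recursive description (compare [11]). Write $\vee$ for maximum and $\wedge$ for minimum. Let $W_l(t)$ be the time from which server $l$ is clear of batches $1,\dots,t-1$, with $W(1)=0$. Put
$$\hat W_l=W_l(t)\vee a_t,\qquad Z_l=\hat W_l+X_{t,l}.$$
The departure time $T_t$ is the $k$th smallest of $(Z_l)_{l\in S_t}$, and
$$W_l(t+1)=\begin{cases}\hat W_l\vee(Z_l\wedge T_t),& l\in S_t,\\ \hat W_l,& l\notin S_t.\end{cases}\tag{1}$$

The *latency* of batch $t$ is $L_t=T_t-a_t$, and the *average latency* is $J^{-1}\sum_t EL_t$. The *baseline* is the policy $r_t\equiv k$. Its quantities carry a superscript $0$.

**Example 1.** Let $k=2$ and $r_t=3$. Suppose the selected servers have $\hat W=(0,1,2)$ and the service times are $(2,6,3)$. Then $Z=(2,7,5)$, and the batch departs at time $5$. The three servers are clear at times $(2,5,5)$. The second has spent four time units on a job that was removed.

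## IV. Analytical Results for Distributed Buffers

**Definition 1 (Heavy-on-average distribution).** The service time $X$ is *heavy-on-average* if
$$E(X-u)^+\ \ge\ \mu\,P(X>u)\qquad\text{for all }u\ge0.\tag{2}$$

Thus an unfinished job needs, on average, at least as much further time as a fresh one. In reliability theory this property is called *new worse than used in expectation*. The class strictly contains the heavy-everywhere distributions of finite mean (Proposition 6).

We write $A\le_{\rm icx}B$ if $E\varphi(A)\le E\varphi(B)$ for all nondecreasing convex $\varphi$. For nonnegative variables it suffices to check $\varphi(y)=(y-u)^+$ with $u\ge0$. This order compares means, higher moments, and the expected excess over any deadline.

**Theorem 1 (general service, general $k$, any load).**

*(a) Suppose $X$ is heavy-on-average. Then for all $k\le m\le n$, every arrival sequence, every policy and every batch $t$,*
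$$L_t\le_{\rm icx}L_t^0 .$$
*If $P(r_t>k)>0$, then also $EL_t<EL^0_t$.*

*(b) Suppose $X$ is not heavy-on-average. Then there are $k<m=n$ and $J$ with the following property. If $J$ batches arrive at time $0$, the policy $r_1=n$, $r_2=\dots=r_J=k$ has strictly larger average latency than the baseline.*

In part (a), even the batches sent without redundancy lose nothing from the redundancy of the others. The proof also works unchanged if each batch has its own $k$ and its own heavy-on-average distribution. By conditioning, it therefore covers service times that are a batch size multiplied by i.i.d. heavy-on-average slowdowns, with sizes independent of everything else.

For memoryless service, any two constant degrees can be compared. A superscript $(r)$ refers to the policy $r_t\equiv r$.

**Theorem 2 (memoryless service, general $k$, any load).** *Let $X$ be exponential and let $k\le r<m\le n$. For every arrival sequence and every time $x>a_1$,*
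$$\sum_{t=1}^J P\big(T^{(r+1)}_t>x\big)\ <\ \sum_{t=1}^J P\big(T^{(r)}_t>x\big).\tag{3}$$
*Hence the expected number of batches in the system at time $x$ is strictly decreasing in $r$, and so is the average latency. The latency of a batch chosen uniformly from $1,\dots,J$ is nonincreasing in $r$ in the order $\le_{\rm icx}$.*

This proves the behavior seen in the $m<n$ simulation of [1], when the $r$ servers are chosen at random from the eligible ones. Since $J$ is arbitrary, the weak forms of the inequalities in Theorems 1(a) and 2 pass to long-run averages.

For $k=1$, the same proof handles rules that select the servers deliberately.

**Theorem 3 (memoryless service, $k=1$, any load).** *Let $X$ be exponential and $k=1$. Consider any rule that picks a nonempty $S_t\subseteq M_t$ using $M_t$ and what happens to batches $1,\dots,t-1$. For every arrival sequence, taking $S_t=M_t$ for all $t$ gives an average latency that is no larger.*

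## V. System Model: Centralized Buffer

The jobs now wait in one common buffer, as in Algorithm 1 of [1]. A free server takes a job from the oldest waiting batch for which it is eligible and which it has not yet served.

Batch $t$ therefore goes to the first $r_t$ eligible servers that become available to it. Recursion (1) still holds, with $S_t$ the $r_t$ members of $M_t$ that have the smallest $\hat W_l$. Ties are broken at random. The word *baseline* continues to mean the distributed system without redundancy.

## VI. Analytical Results for the Centralized Buffer

The same class of distributions appears here, and the converse now needs only a constant degree.

**Theorem 4 (general service, general $k$, any load).**

*(a) If $X$ is heavy-on-average, then $L_t\le_{\rm icx}L^0_t$ for all $k\le m\le n$, every arrival sequence, every policy and every $t$. For the policy $r_t\equiv k$, this holds for every $X$.*

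*(b) If $X$ is not heavy-on-average, there are $k<r\le m=n$ with the following property. For all large $J$, if $J$ batches arrive at time $0$, the constant degree $r$ has strictly larger average latency than the baseline. It is therefore also worse than the centralized system without redundancy.*

For $k=1$, $m=n$ and memoryless service, centralized latency decreases in the degree [1, Theorem 1]. For general $k$, the degree $n$ is still optimal [1, Theorem 2]. However, monotonicity fails at intermediate degrees.

**Theorem 5 (memoryless service, large $k$).** *Let $X$ be exponential and $\varepsilon>0$. There are $k<r<r'<m=n$ and a finite arrival sequence for which the average latency under degree $r'$ exceeds $3/2-\varepsilon$ times the average latency under degree $r$.*

## VII. Conclusions and Open Problems

With random placement and free removal, condition (2) decides whether redundancy is safe for all systems, arrivals and policies. With memoryless service, every increase in a common degree helps under random placement, although it need not help with a centralized buffer. The following questions remain open.

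- Does the average latency under random placement decrease in $r$ whenever the service time has a decreasing failure rate?
- Theorem 1(b) uses a degree that varies between batches. Which distributions make every *constant* degree safe under random placement?
- With a centralized buffer, memoryless service, $m<n$ and $k>1$, is $m$ always the best constant degree?
- What can be said when removal takes time, or when the eligible sets are not uniform?

## Appendix A. Heavy-on-Average Distributions

We state three facts and then prove them.

**Proposition 6.** *Suppose $X$ has finite mean and is heavy-everywhere, that is, $P(X>u+v)\ge P(X>u)P(X>v)$ for $u\ge0$ and $v>0$. Then $X$ is heavy-on-average. The converse is false.*

**Proposition 7.** *If $X$ is heavy-on-average, then for all $b\in[0,\infty]$ and $u\ge0$,*
$$E(X\wedge b-u)^+\le P(X<b)\,E(X-u)^+ .$$

**Proposition 8.** *If $X$ is not heavy-on-average, there are $b>0$ with $P(X>b)>0$ and integers $1\le k<r$ such that*
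$$E\sum_{l=1}^r \big(X_l\wedge X_{(k)}\wedge b\big)>k\mu .$$
*Here $X_{(k)}$ is the $k$th smallest of $r$ independent copies $X_1,\dots,X_r$ of $X$.*

*Proof of Proposition 6.* Integrating over $v$ gives (2). For the converse, let $X=0$ with probability $1/2$, and otherwise let $X$ be $1$ plus a unit exponential. Then $\mu=1$ and $E[X-u\mid X>u]=(2-u)\vee1$, so (2) holds. But $P(X>2)=1/(2e)<1/4=P(X>1)^2$. ∎

*Proof of Proposition 7.* The cases $b\le u$ and $b=\infty$ are immediate. Otherwise the left side equals $E(X-u)^+-E(X-b)^+$. Letting the threshold in (2) increase to $b$ gives
$$E(X-b)^+\ge\mu P(X\ge b)\ge P(X\ge b)\,E(X-u)^+ .\qquad∎$$

*Proof of Proposition 8.* Let (2) fail at $b$. Then $b>0$, $P(X>b)>0$, and $E(X\wedge b)>\mu P(X\le b)$. Choose $\alpha$ with
$$P(X\le b)<\alpha<E(X\wedge b)/\mu\le1,$$
and put $k=\lceil\alpha r\rceil$. As $r\to\infty$, the law of large numbers gives $P(X_{(k)}\le b)\to0$. Hence $E(X_1\wedge X_{(k)}\wedge b)\to E(X\wedge b)>\alpha\mu$, while $k\mu/r\to\alpha\mu$. Any large $r$ works. ∎

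## Appendix B. Proofs

The positive results are proved by changing the policy for one batch at a time and evaluating the effect on later batches. For Theorems 1(a) and 4(a), the later batches follow the baseline, so their cost is a convex and submodular function of the state. For Theorems 2 and 3, the later batches are themselves redundant. There we compute exactly what one additional job completion is worth to them.

### Proof of Theorem 1 (distributed, general service, general $k$)

Let $\mathcal V$ be the class of functions $V:[0,\infty)^n\to\mathbb R$ that are Lipschitz, nondecreasing, convex, symmetric and submodular. Submodular means that $V(v\vee w)+V(v\wedge w)\le V(v)+V(w)$.

Let $X_1,\dots,X_n$ be independent copies of $X$. For a set $A$ of servers, let $X\mathbf 1_A$ be the vector with entries $X_l1\{l\in A\}$. Given $V\in\mathcal V$ and a vector $w$, put
$$f(A)=EV(w+X\mathbf 1_A).$$
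This is a submodular set function. It also satisfies
$$f(A\cup\{i\})\le f(A\cup\{j\})\qquad\text{if } w_i\le w_j\text{ and }i,j\notin A.\tag{4}$$
Indeed, for $y\ge0$ the pair $(w_i+y,w_j)$ is a convex combination of $(w_i,w_j+y)$ and $(w_j+y,w_i)$, and $V$ is convex and symmetric.

**Lemma 9.** *Let $X$ be heavy-on-average and $V\in\mathcal V$. Suppose a batch finds $\hat W=w$ and is sent to a set $S$ with $|S|\ge k$. Let $Y$ be the new state given by (1), and let $K$ be a uniformly random $k$-subset of $S$. Then $EV(Y)\le Ef(K)$.*

*Proof.* There is equality if $|S|=k$, so let $|S|>k$.

*Step 1: making the coordinates independent.* Let $Y^*$ be independent of $Y$, with independent coordinates and the same marginals as $Y$. We show that $EV(Y)\le EV(Y^*)$ by replacing one coordinate at a time.

Condition on $Y_1^*,\dots,Y^*_{l-1}$, and set
$$\psi(y)=V(Y^*_1,\dots,Y^*_{l-1},y,Y_{l+1},\dots,Y_n).$$
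Writing $\psi'$ for the right derivative, we have
$$E[\psi(Y_l^*)-\psi(Y_l)]=-\int_0^\infty \operatorname{Cov}\big(1\{Y_l>y\},\psi'(y)\big)\,dy .$$
By (1), every coordinate of $Y$ is a nondecreasing function of the service times. By submodularity, $\psi'(y)$ is then a nonincreasing function of them. Harris's inequality [19] says that a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. So the right side is nonnegative.

*Step 2: bounding each coordinate.* Order the servers of $S$ by $Z_l$, breaking ties with i.i.d. uniform labels. Call the first $k$ the *winners*. Let $p_l$ be the probability that $l$ wins, so that $\sum_{l\in S}p_l=k$.

Let $\tau_l$ be the $k$th smallest $Z_j$ among $j\in S\setminus\{l\}$. The departure time $T$ satisfies $Z_l\wedge T=Z_l\wedge\tau_l$. Therefore
$$Y_l=w_l+X_l\wedge b_l,\qquad b_l=(\tau_l-w_l)^+ .$$
The variable $b_l$ is independent of $X_l$, and $l$ wins whenever $X_l<b_l$. Proposition 7 gives
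$$E(Y_l-w_l-u)^+\le p_l\,E(X-u)^+\qquad(u\ge0).$$

Let $B\subseteq S$ contain each $l$ with probability $p_l$, independently across $l$ and of everything else. The last display says that $Y_l^*\le_{\rm icx}w_l+X_l1\{l\in B\}$. Since $V$ is nondecreasing and convex in each coordinate, $EV(Y^*)\le Ef(B)$.

*Step 3: symmetrizing.* If $w_i\le w_j$, then $p_i\ge p_j$. To see this, exchange the service times and labels of $i$ and $j$. Any outcome in which $j$ wins and $i$ loses becomes one in which $i$ wins and $j$ loses. We may thus number $S$ so that $w$ is nondecreasing and $p$ is nonincreasing.

Let $F(q)$ be the value of $Ef(B)$ when the inclusion probabilities are $q$. If $i<j$ and $q_i<q_j$, then exchanging $q_i$ and $q_j$ changes $F$ by
$$(q_j-q_i)\,E\big[f(A\cup\{i\})-f(A\cup\{j\})\big],\qquad A=B\setminus\{i,j\}.$$
This is nonpositive by (4). So $p$ minimizes $F$ among all its rearrangements. Averaging over the rearrangements gives $F(p)\le E\bar f(|B|)$, where $\bar f(s)$ is the mean of $f$ over the $s$-subsets of $S$.

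Now order $S$ at random. Let $A_s$ be its first $s$ elements and $e$ its last. Then
$$\bar f(s+1)-\bar f(s)=E[f(A_s\cup\{e\})-f(A_s)],$$
which is nonincreasing in $s$ by submodularity. So $\bar f$ is concave. Since $E|B|=k$, Jensen's inequality gives $E\bar f(|B|)\le\bar f(k)=Ef(K)$. ∎

*Part (a).* Fix a batch $t$ and $u\ge0$. With $K$ a uniformly random $k$-subset of all servers, define
$$V_t(w)=E\Big(\max_{l\in K}\big((w_l\vee a_t)+X_l\big)-u\Big)^+,$$
$$V_s(w)=EV_{s+1}\big((w\vee a_s)+X\mathbf 1_K\big)\qquad(s<t).$$
Then $V_1(0)=E(T^0_t-u)^+$.

Every $V_s$ lies in $\mathcal V$. A maximum of nondecreasing convex functions of separate coordinates is nondecreasing, convex and submodular. These properties and the Lipschitz property survive translation, composition with $w\mapsto w\vee a_s$, and averaging. Symmetry follows from the uniformity of $K$.

Under the given policy, condition on the earlier batches and on $r_s$. Then $S_s$ is a uniformly random $r_s$-set of servers. A uniform $k$-subset of $S_s$ is therefore uniform among all $k$-sets, and Lemma 9 gives
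$$EV_{s+1}(W(s+1))\le EV_s(W(s))\qquad(s<t).$$
Also, $T_t\le\max_{l\in K}Z_l$ for every $k$-subset $K$ of $S_t$. Hence
$$E(T_t-u)^+\le EV_t(W(t))\le V_1(0)=E(T_t^0-u)^+,\tag{5}$$
and so $L_t\le_{\rm icx}L^0_t$.

Condition (2) forces $X$ to be unbounded. If $r_t>k$, then with positive probability one $Z_l$ strictly exceeds all the others in $S_t$ and $l$ belongs to $K$. The first inequality in (5) is then strict at $u=0$.

*Part (b).* Take $k,r$ from Proposition 8, and let $n=m=r$. Under the stated policy, the first batch occupies server $l$ for time $D_l=X_l\wedge X_{(k)}$. Under the baseline it occupies server $l$ for a time $D^0_l$ of mean $k\mu/n$. By Proposition 8,
$$\eta:=ED_l-ED_l^0>0,$$
and $\eta$ does not depend on $l$.

Give batches $2,3,\dots$ the same sets and service times in both systems. Put $U_l(t)=\sum_{s=2}^tX_{s,l}1\{l\in S_s\}$. For $t\ge2$,
$$T_t=\max_{l\in S_t}\big(D_l+U_l(t)\big),\qquad T^0_t=\max_{l\in S_t}\big(D^0_l+U_l(t)\big).$$
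Let $\ell$ be the first maximizer of $U_l(t)$ over $S_t$. Put $\Delta_t=\min_{l\ne j}|U_l(t)-U_j(t)|$ and $D^*=\max_lD^0_l$. Then
$$T_t\ge U_\ell(t)+D_\ell,\qquad T^0_t\le U_\ell(t)+D^0_\ell+D^*1\{\Delta_t<D^*\}.$$
Since $\ell$ is independent of the first batch,
$$ET_t-ET^0_t\ge\eta-E\big[D^*1\{\Delta_t<D^*\}\big].$$

Because $k<n$, each $U_l(t)-U_j(t)$ is a random walk with nondegenerate steps. The probability that such a walk lies in a fixed bounded interval tends to zero [20]. So $\Delta_t\to\infty$ in probability, and the last expectation tends to zero by dominated convergence. It follows that $\sum_{t\le J}(ET_t-ET_t^0)>0$ for large $J$. ∎

### Proof of Theorem 2 (distributed, memoryless service, general $k$)

Take the service rate to be $1$, and fix $x$. A batch with $a_t\ge x$ departs after $x$ and does not affect earlier batches. We may therefore assume that $a_J<x$.

**Ticks.** Give each server an independent Poisson process of rate $1$, whose points we call *ticks*. A job in service completes at its server's next tick, so $Z_l$ is the first tick of $l$ after $\hat W_l$.

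To process a batch, first reveal each server's ticks up to $\hat W_l$. Then reveal those of the selected servers in time order, stopping each server at its first tick or when the batch departs. Call everything revealed, together with the sets used, the *history*. The strong Markov property gives the following.

> **(M)** Given the history of batches $1,\dots,t-1$, the ticks of the servers $l$ after the times $W_l(t)$ are independent Poisson processes.

This remains true if different batches require different numbers of completions.

The *configuration* before batch $t$ lists, for each $l$, the ticks of $l$ in $(W_l(t),x)$. Batch $t$ acts on the configuration by a rule that does not refer to $W$:

1. Ticks earlier than $a_t$ *expire* and are deleted.
2. Each server of $S_t$ that still has a tick *offers* its earliest one.
3. The $k$ earliest offers are *used* and deleted. If there are fewer than $k$ offers, all are used.

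The batch *succeeds*, meaning $T_t<x$, exactly when there are at least $k$ offers. Otherwise it *fails*. Inequality (3) says that degree $r+1$ has more expected successes than degree $r$.

**The value of a tick.** Fix $d$ with $k\le d\le n$. Suppose $W(t)=w$, the ticks after $w$ are Poisson, and batches $t,\dots,J$ go to independent uniform $d$-sets.

For $w_i<x$, let $g_t(i,w)$ be the increase in the expected number of successes among these batches when an extra tick of server $i$, at time $w_i$, is added to the configuration. Set $g_{J+1}=0$. By symmetry,
$$g_t(i,w)=g_t(j,w)\qquad\text{if }w_i=w_j.\tag{6}$$

Let $H_q$ be the number of marked items among $d-1$ items drawn without replacement from $n-1$ items, of which $q$ are marked. Define
$$\theta(q)=P(H_q=k-1\mid H_q\le k-1),$$
with $\theta(q)=1$ if the conditioning event is null.

The function $\theta$ is nondecreasing, by the monotone likelihood ratio property of the hypergeometric family. Explicitly, the support of $H_q$ moves to the right with $q$, and on the common support
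$$\frac{P(H_{q+1}=h)}{P(H_q=h)}=\frac{(q+1)(n-q-d+h)}{(q+1-h)(n-1-q)}$$
increases with $h$.

We need four quantities, all defined in the process *without* the extra tick.

- $Q_s$ is the number of servers that have a tick after step 1 of batch $s$. It is nonincreasing in $s$.
- $\sigma_i$ is the first $s\in\{t,\dots,J\}$ such that $i\in S_s$, server $i$ makes no offer, and batch $s$ fails. It is $\infty$ if there is none. By (1), $W_i(s)<x$ for $s\le\sigma_i$.
- $G_i$ is the event that $\sigma_i<\infty$ and $W_i(s)\ge a_s$ for all $t\le s\le\sigma_i$.
- $\Gamma_i$ equals $\theta(Q_{\sigma_i})$ on $G_i$, and $0$ otherwise.

**Lemma 10.** $g_t(i,w)=E\Gamma_i$.

*Proof.* We first show, by backward induction on $t$, that
$$g_t(i,w)=P(G_i,\ \text{batch }\sigma_i\text{ receives exactly }k-1\text{ offers}).\tag{7}$$
If $w_i<a_t$, the extra tick expires and both sides vanish.

Otherwise, apply batch $t$ with the same set to both configurations. The symbols $Z_i$, $T_t$ and $W'=W(t+1)$ refer to the process without the extra tick. Up to null events, there are four cases.

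1. *$i\notin S_t$, or $T_t<w_i$.* The extra tick is not used. It remains at time $w_i=W'_i$.
2. *$i\in S_t$, $Z_i\le T_t$ and $Z_i<x$.* The extra tick is used in place of the tick at $Z_i$. The configurations now differ by a tick of $i$ at time $Z_i=W_i'$.
3. *$i\in S_t$ and $w_i<T_t<Z_i\wedge x$.* The extra tick is used in place of the tick at $T_t$, which belongs to another server $j$. The configurations now differ by a tick of $j$ at time $T_t=W'_j=W'_i$.
4. *$i\in S_t$ and $Z_i\wedge T_t>x$.* Here $\sigma_i=t$. The extra tick is used together with all the other offers, and the configurations become equal. One success is gained exactly when there were $k-1$ other offers.

In the first three cases, $\sigma_i>t$ and batch $t$ has the same result in both processes. By (M), and by (6) in case 3, the remaining expected difference is $g_{t+1}(i,W')$. This proves (7).

Now fix $s$, and condition on all ticks and on $S_t,\dots,S_{s-1}$. The event $G_i\cap\{\sigma_i=s\}$ is the intersection of two events. The first is determined by the conditioning and implies that $i$ has no tick after step 1 of batch $s$. The second is that $i\in S_s$ and at most $k-1$ other members of $S_s$ make offers.

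On the first event, given $i\in S_s$, the number of offers is distributed as $H_{Q_s}$. So, given both events, there are exactly $k-1$ offers with probability $\theta(Q_s)$. Summing over $s$ turns (7) into the claim. ∎

The next lemma says that a tick is worth more at the server that becomes available later.

**Lemma 11.** *If $w_j\le w_i<x$, then $g_t(j,w)\le g_t(i,w)$.*

*Proof.* We show that $E\Gamma_j\le E\Gamma_i$, by backward induction on $t$. Let $z$ be the first tick of $j$ after $w_j$. We split the probability space into four events.

*(i) $z>w_i$.* Let $\tilde w$ be $w$ with $w_j$ raised to $w_i$. Run a second process from $\tilde w$, with the same ticks and sets. Its configurations are the same as those of the first process. Its state differs only in that $\tilde W_j(s)=W_j(s)\vee w_i$. Hence $\Gamma_j\le\tilde\Gamma_j$ and $\Gamma_i=\tilde\Gamma_i$.

Given $z>w_i$, the ticks after $\tilde w$ are Poisson, so the second process is symmetric in $i$ and $j$. Thus $E[\Gamma_j\mid z>w_i]\le E[\Gamma_i\mid z>w_i]$.

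*(ii) $z\le w_i$, and the tick $z$ is never used.* If it survives batch $J$, then $\sigma_j=\infty$. If it expires at batch $s$, then $\sigma_j\ge s$ and $W_j(s)<z<a_s$. In both cases $\Gamma_j=0\le\Gamma_i$.

On the remaining two events, $z\le w_i$ and the tick $z$ is used by some batch $\rho$. Then $\sigma_j>\rho$, and
$$a_s\le z\le w_i\le W_i(s)\qquad(t\le s\le\rho).\tag{8}$$

*(iii) $\sigma_i\le\rho$.* By (8), $G_i$ occurs. Since $\sigma_i<\sigma_j$, the monotonicity of $Q$ and $\theta$ gives $\Gamma_i\ge\Gamma_j$.

*(iv) $\sigma_i>\rho$.* For each value of $\rho$, this event is determined by the history through batch $\rho$. On it, $W_j(\rho+1)=z\le W_i(\rho+1)<x$.

By (M), (8) and Lemma 10, the conditional mean of $\Gamma_i$ given that history equals $g_{\rho+1}(i,W(\rho+1))$. The conditional mean of $\Gamma_j$ is at most $g_{\rho+1}(j,W(\rho+1))$. The induction hypothesis compares the two. ∎

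**Changing one batch.** Put $d=r+1$. For $0\le t\le J$, let $\pi_t$ be the policy that uses degree $r$ for batches $1,\dots,t$ and degree $r+1$ afterwards. We show that $\pi_{t-1}$ has at least as many expected successes as $\pi_t$.

Run the two policies identically before batch $t$. Choose a server $j$ uniformly, and a uniform $r$-set $S$ of the other servers. Policy $\pi_t$ sends batch $t$ to $S$, and $\pi_{t-1}$ sends it to $S\cup\{j\}$. Let $T$ be the $k$th smallest $Z_l$ over $S$, and let $C$ be the number of offers from $S$.

If $Z_j>T\wedge x$, both policies use the same ticks and nothing changes.

Otherwise, consider an auxiliary batch that is sent to $S\cup\{j\}$ and requires $k+1$ completions. It departs at time $T$. Let $W'$ be the state and $\omega'$ the configuration that it leaves, so that $W'_j=Z_j$. Its history determines whether either of the two cases below occurs. By (M), given that history, $\omega'$ consists of Poisson ticks after $W'$.

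*Case A: $Z_j<T<x$.* Batch $t$ succeeds under both policies. Let $i$ be the owner of the tick at $T$, so that $W'_i=T$.

Policy $\pi_t$ leaves $\omega'$ plus a tick of $j$ at $W'_j$. Policy $\pi_{t-1}$ leaves $\omega'$ plus a tick of $i$ at $W_i'$. The expected advantage of $\pi_{t-1}$ is
$$g_{t+1}(i,W')-g_{t+1}(j,W'),$$
which is nonnegative by Lemma 11.

*Case B: $Z_j<x<T$.* Equivalently, $Z_j<x$ and $C\le k-1$. At batch $t$, policy $\pi_{t-1}$ gains a success exactly when $C=k-1$. Its expected gain is
$$P(Z_j<x,\ C=k-1).\tag{9}$$

In return, $\pi_{t-1}$ leaves only $\omega'$, while $\pi_t$ leaves $\omega'$ plus a tick of $j$ at $W'_j$. Let $q$ be the number of servers other than $j$ that have a tick after step 1 of batch $t$. In the process continued from $\omega'$, server $j$ has no tick at batch $\sigma_j$, so $Q_{\sigma_j}\le q$ whenever $\sigma_j<\infty$. By Lemma 10, the expected loss of $\pi_{t-1}$ is therefore at most
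$$E\big[\theta(q)\,1\{Z_j<x,\ C\le k-1\}\big].\tag{10}$$

Condition on $j$, on all ticks and on the earlier batches. This fixes $q$ and $Z_j$. Since $|S|=d-1$, the count $C$ is then distributed as $H_q$. By the definition of $\theta$, the bound (10) is *equal* to the gain (9). So $\pi_{t-1}$ is at least as good as $\pi_t$.

For $t=J$ there are no later batches, and hence no loss. The gain (9) is positive, because with positive probability all servers are clear of the earlier batches before time $x$. Chaining the comparisons from $\pi_J$ to $\pi_0$ proves (3).

**Consequences.** The sums in (3) are the expected number of batches present at time $x$ plus the fixed number yet to arrive. Also, for $u\ge0$,
$$\sum_{t=1}^JE(L_t-u)^+=\int_0^\infty\ \sum_{t:\ a_t+u\le x}P(T_t>x)\,dx .$$
The inner sum runs over an initial segment of the batches, to which (3) applies. This gives the $\le_{\rm icx}$ comparison. Taking $u=0$ gives the strict decrease of the average latency. ∎

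### Proof of Theorem 3 (memoryless service, $k=1$)

Apply Lemmas 10 and 11 with $d=m$. Let $\pi_t$ follow the given rule for batches $1,\dots,t$ and send each later batch to its whole eligible set.

Pass from $\pi_t$ to $\pi_{t-1}$ by adding the servers of $M_t\setminus S_t$ one at a time. Each intermediate set depends only on $M_t$ and the history, so (M) applies. Case A is unchanged. In Case B we have $C=0=k-1$, so one success is gained with certainty, while the expected loss is at most $1$ by Lemma 10.

Thus sending to every eligible server minimizes $\sum_tP(T_t>x)$ for each $x$. Integrating over $x$ completes the proof. ∎

### Proof of Theorem 4 (centralized, general service, general $k$)

*Part (a).* Follow the proof of Theorem 1(a). The only difference is that $S_s$ now consists of the $r_s$ earliest available members of $M_s$.

Let $S'$ be a uniform $r_s$-subset of $M_s$. List both $S_s$ and $S'$ in order of availability. Choose the same $k$ random positions in the two lists, obtaining $K\subseteq S_s$ and $K'\subseteq S'$. Each member of $K$ is available no later than the corresponding member of $K'$.

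Replacing members one at a time, starting from the latest, gives $f(K)\le f(K')$ by (4). Since $K'$ is uniform among all $k$-sets, Lemma 9 again yields $EV_{s+1}(W(s+1))\le EV_s(W(s))$. For batch $t$ itself, the same pairing shows that $\max_{l\in K}Z_l$ is stochastically no larger than $\max_{l\in K'}Z_l$. So (5) holds.

When every degree equals $k$, Lemma 9 is an equality for every distribution, and (2) is not needed.

*Part (b).* Take $b,k,r$ from Proposition 8. Choose $\delta\in(0,b]$ so small that
$$c:=E\sum_{l=1}^r(X_l\wedge X_{(k)}\wedge b)-r\delta>k\mu,$$
and put $\beta=P(X>\delta)^r>0$. None of these constants depends on $n$.

Let $u_t$ and $v_t$ be the smallest and the $r$th smallest coordinates of $W(t)$. Both are nondecreasing in $t$, and $T_t\ge u_t$. Call batch $t$ *aligned* if $v_t-u_t\le\delta$. We bound the expected number of batches with $u_t\le x$.

An aligned batch has $T_t\ge u_t+X_{(k)}$, and all its servers are available by time $u_t+\delta$. If $u_t\le x$, its job at server $l$ therefore receives at least $(X_l\wedge X_{(k)}\wedge b)-\delta$ units of service before time $x+\delta+b$. Its service times are independent of the event that it is aligned with $u_t\le x$. Comparing with the total server time available, the expected number of such batches is at most $n(x+\delta+b)/c$.

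Charge each unaligned batch to the least multiple $y$ of $\delta$ with $y\ge u_t$. Then $y<u_t+\delta<v_t$, so every server with $W_l(t)\le y$ is selected. With conditional probability $\beta$, all $r$ service times exceed $\delta$. In that case $u_{t+1}>y$, and no later batch is charged to $y$. Hence each $y$ is charged at most $1/\beta$ times in expectation. Batches with $u_t\le x$ are charged to at most $x/\delta+2$ values of $y$.

The expected number of departures by time $x$ is thus at most $\kappa x+C_0$, where
$$\kappa=\frac nc+\frac1{\beta\delta}$$
and $C_0$ does not depend on $x$ or $J$. Fix $n$ so large that $\kappa<n/(k\mu)$. For $J\ge C_0$,
$$\sum_{t\le J}ET_t\ge\int_0^\infty(J-C_0-\kappa x)^+dx=\frac{(J-C_0)^2}{2\kappa}.$$

In the baseline, the $L^1$ law of large numbers gives
$$ET^0_t\le E\max_lW^0_l(t+1)=tk\mu/n+o(t).$$
So $\sum_{t\le J}ET_t^0\le J^2k\mu/(2n)+o(J^2)$, which is smaller for all large $J$. The comparison with the centralized system of degree $k$ follows from part (a). ∎

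### Proof of Theorem 5 (centralized, memoryless service, large $k$)

Fix integers $c\ge4$ and $J$. Let
$$n=m=c(c-1)k^2,\qquad r=\frac nc,\qquad r'=\frac n{c-1}.$$
Choose the time unit so that the service rate is $k/n$. The batches arrive in bursts of $c$, at times
$$a_t=c\lfloor(t-1)/c\rfloor .$$

Let $h\in\{c-1,c\}$, and use the degree $n/h$. Define $D_t=0$ for $t\le0$, and
$$D_t=(a_t\vee D_{t-h})+h\qquad(t\ge1).\tag{11}$$
The sequence $D_t$ is nondecreasing. We claim that $ET_t\to D_t$ as $k\to\infty$, for each $t\le J$.

We show by induction on $t$ that the empirical distribution of $(W_l(t)\vee a_t)_{l\le n}$ converges weakly, in probability, to the uniform distribution on the multiset $\{a_t\vee D_{t-i}:1\le i\le h\}$. This is clear for $t=1$.

Assume it for $t$. The empirical distribution of the $n/h$ selected coordinates then converges to the point mass at $y=a_t\vee D_{t-h}$. Given the state and $S_t$, the number of $l\in S_t$ with $Z_l\le x$ is a sum of independent indicators, with mean
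$$\sum_{l\in S_t}\Big(1-e^{-(k/n)(x-\hat W_l)^+}\Big)=k\Big(\frac{(x-y)^+}{h}+o_P(1)\Big).$$
Its variance is at most its mean. By Chebyshev's inequality, $T_t\to y+h=D_t$ in probability. All but $k=o(n)$ of the selected servers move to $\hat W_l\vee T_t$, which gives the induction hypothesis for $t+1$.

By (1), $T_t$ is at most $a_J$ plus the sum, over $s\le t$, of the $k$th smallest service time of batch $s$. Each such term is a sum of $k$ independent exponentials of mean at most $2h/k$. So $T_t$ is bounded in $L^2$ uniformly in $k$, and the claim follows.

It remains to compare the two recursions (11). For $h=c$, we have $D_t=a_t+c$, so every limiting latency is $c$.

For $h=c-1$, let $t>(c-1)^2$. Since $c$ and $c-1$ are coprime, there is $i\in\{0,\dots,c-1\}$ such that $s=t-i(c-1)\ge1$ satisfies $s\equiv1\pmod c$. Then $a_s=s-1$, and (11) gives
$$D_t\ge a_s+(i+1)(c-1)=(t-1)+(c-1).$$
Hence
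$$D_t-a_t\ge\big((t-1)\bmod c\big)+c-1 .$$
The mean of the right side over a burst is $3(c-1)/2$.

Letting first $k\to\infty$ and then $J\to\infty$, the ratio of the average latency under $r'$ to that under $r$ has lower limit at least $3(c-1)/(2c)$. This exceeds $3/2-\varepsilon$ for large $c$. ∎
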